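# Persistent Low-Rank Jumps Remove the Dimension from the Spacing Condition in Dynamic Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for dynamic low-rank matrix recovery require the spacing $\Delta$ between change-points to grow with the dimension $d$. We remove this requirement for *persistent* jumps, whose column spaces and row spaces are uniformly linearly independent within every window of length $w\ge\Delta$. The observations are independent, with sub-exponential noise of known level $\nu$. This covers covariance changes, as well as compressed sensing and multiresponse regression with isotropic sub-Gaussian designs and bounded coefficients. Suppose that the jumps have rank at most $s$, have nonzero singular values at least $\kappa\le\nu$, and lie at least $2w$ from the ends of a sample of size $N\ge16w$. Put
$$\rho=\frac dw+\frac{s\log(ew/\Delta)+\log(N/\Delta)}{\Delta}.$$
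When $\kappa^2\gtrsim\nu^2\rho$, a nearly linear-time algorithm finds every change-point. Given $w$ and $\Delta$, it also recovers every segment's matrix with squared operator-norm error $O(\nu^2\rho)$. In square Gaussian models with small jumps and $sw/\Delta\le d/4$, this error is minimax optimal, and so is the detection threshold for bounded $s$. For rank-one jumps of square matrices in random directions, one can take $w\asymp d\Delta$, and the threshold becomes that of a scalar mean-shift problem. Without a lower bound on the singular values, the recovery bound loses only a factor $N^{o(1)}$.

**Keywords:** Change-point detection, Low-rank recovery, Trace regression, Minimal spacing, Minimax rate

## 1 Introduction

Many high-dimensional systems are described by a matrix that changes abruptly from time to time. A basic example is the trace regression model
$$Y_t=\langle X_t,\Theta_t\rangle+\epsilon_t,\qquad t=1,\dots,N,$$
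where $\Theta_t\in\mathbb R^{d_1\times d_2}$ is piecewise constant. The task is to locate the changes and recover the matrix between them.

Shi et al. (2024) addressed this problem with nuclear-norm regression. Liu et al. (preprint) accelerated it by alternating proximal updates with a change-point search. Their multiple change-point theory requires spacing $\Delta\gtrsim rd$, where $r$ bounds the coefficient ranks and $d=d_1\vee d_2$. Each segment must therefore be long enough to estimate its own matrix. A similar restriction appears in covariance segmentation. There, Wang et al. (2021) showed that jumps of size $\kappa$ cannot be localized in the worst case when $\kappa^2\Delta\lesssim d$, at unit noise level. These results suggest that time resolution must deteriorate as the matrix grows.

The worst case, however, consists of an unknown direction that is present for only $\Delta$ observations. Many changes last much longer than the time until the next change. A new factor, for instance, may stay active while many others enter and leave. There are then plenty of data carrying its direction. The difficulty is that these data also carry the neighbouring jumps, whose sum can have rank of order $d$.

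In this paper, we show that the jumps can be separated, and we determine the cost. The dimension is divided by the *lifetime* $w$ of the jumps. A neighbouring jump of rank $s_i$ at distance $\delta_i$ adds only $s_i/\delta_i$. Our contributions are as follows.

First, we propose the LR-NPS (**L**ow-**R**ank **N**ested **P**rojection **S**earch) algorithm, which shrinks the time interval and the matrix dimension together. Theorem 3.1 bounds its localization and recovery errors by this harmonic sum, for persistent jumps whose nonzero singular values are large enough. Theorem 3.2 allows arbitrary singular values at the cost of a factor $N^{o(1)}$.

Second, we prove lower bounds in square Gaussian models. In the range stated in Theorem 4.1, they identify the minimax recovery rate for every jump rank, and the detection threshold for bounded rank. Proposition 4.2 shows that the harmonic sum is necessary for recovery under every arrangement of change times with total jump rank at most $d$.

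The gain can be exponential. Consider $d\times d$ multiresponse regression with standard Gaussian design and noise. Starting from zero, let the matrix receive $\lfloor d/8\rfloor$ unit rank-one jumps in random directions, away from the ends of the sample. All of them can be found at spacing $C\log d$, from $O(d\log d)$ observations in total. Table 1 summarizes the comparison.

**Table 1: Summary of guarantees at unit noise level**

| Result | Setting | Condition | Location error | Squared recovery error |
|---|---|---|---|---|
| Liu et al., Theorems 4.2 and 5.2 | Compressed sensing, rank $r$, jumps of order one | $\Delta\gtrsim rd$ | $rd$ | $rd/\Delta$ (Frobenius) |
| Wang et al. (2021) | Covariance, arbitrary jumps | $\kappa^2\Delta\gtrsim d\log N$ | $\log N/\kappa^2$ | |
| Corollary 3.3 | Persistent jumps | $\kappa^2\gtrsim\rho$ | $(s+\log N)/\kappa^2$ | $\rho$ (operator) |
| With Proposition 3.4 | Random rank-one jumps | $\kappa^2\Delta\gtrsim\log(N/\Delta)$ | $\log N/\kappa^2$ | $\log(N/\Delta)/\Delta$ (operator) |

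The last two rows require the changes to lie at least $2w$ from the ends of the sample, with $w\asymp d\Delta$ in the last row.

### 1.1 Related works

Projection is an established tool in change-point analysis. Wang and Samworth (2018) and Wang et al. (2021) learn a direction from one part of the data and scan another part along it. Their analyses learn that direction within an interval containing one change. Factor methods, such as that of Barigozzi et al. (2018), learn a subspace from the whole sample and segment the projected series. This is effective when all changes together occupy few dimensions. We build on both ideas. The new point is that projection can be repeated through all time scales, and that the losses add in squares.

The remaining parts of the algorithm have direct precedents. Cho et al. (2024) scan products of covariates and responses in place of fitted coefficients. Enikeeva and Klopp (2021) use spectral norms of matrix contrasts. Deterministic interval systems appear in Kovács et al. (2023), and selection of the narrowest significant interval in Baranowski et al. (2019). Reporting intervals that each contain a change follows Pilliat et al. (2023) and Fryzlewicz (2024).

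### 1.2 Article organization and notation

Section 2 gives the model and the basic projection step. Section 3 presents LR-NPS and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in Appendices A and B.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Intervals are sets of integers, and their length is their cardinality. All projections are orthogonal. The letters $c,C,C_1$ denote positive absolute constants, and $c,C$ may change between occurrences.

## 2 Model setup and methodology

### 2.1 Model setup

We observe independent matrices $Z_1,\dots,Z_N\in\mathbb R^{d_1\times d_2}$ with $\mathbb EZ_t=\Theta_t$. The change-points $\tau_1<\dots<\tau_K$ are the times at which $\Theta_{\tau+1}\ne\Theta_\tau$. The jumps have compact singular value decompositions
$$D_i=\Theta_{\tau_i+1}-\Theta_{\tau_i}=U_i\Lambda_iV_i^\top,\qquad s_i=\operatorname{rank}D_i.$$
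For an index set $\mathcal A$, let $U_{\mathcal A}$ and $V_{\mathcal A}$ be the horizontal concatenations of these factors. Let $\Lambda_{\mathcal A}$ be the corresponding diagonal matrix. The matrices $\Theta_t$ themselves may have any rank.

**Assumption A (Noise).** For a known $\nu>0$, all $t$, all unit vectors $u,v$ and all $|\lambda|\le1/\nu$,
$$\mathbb E\exp\{\lambda u^\top(Z_t-\Theta_t)v\}\le\exp(\lambda^2\nu^2/2).$$

A product of two sub-Gaussian variables is sub-exponential (Vershynin, 2018, Section 2.7). Assumption A therefore holds in the following models. In the first two, the design is isotropic with sub-Gaussian norm at most $K_0$, and the noise is conditionally centered with sub-Gaussian norm at most $\sigma$.

- **Compressed sensing (CS).** For $Y_t=\langle X_t,\Theta_t\rangle+\epsilon_t$, take $Z_t=Y_tX_t$. If $\max_t\|\Theta_t\|_F\le B$, then $\nu=CK_0(\sigma+K_0B)$ is valid.
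- **Multiresponse regression (MR).** For $y_t=\Theta_tx_t+\epsilon_t$, take $Z_t=y_tx_t^\top$. The same $\nu$ is valid if $\max_t\|\Theta_t\|\le B$.
- **Covariance changes.** For centered $x_t$ with sub-Gaussian norm at most $K_0$, take $Z_t=x_tx_t^\top$ and $\nu=CK_0^2$.
- **Direct observation.** If $Z_t-\Theta_t$ has independent $N(0,\sigma^2)$ entries, take $\nu=\sigma$.

### 2.2 Method

A dyadic interval is $J=(a,a+h]$, where $h\ge1$ is a power of two and $h$ divides $a$. Set
$$3J=(a-h,a+2h],\qquad 5J=(a-2h,a+3h].$$
Call $J$ *admissible* if $5J\subset\{1,\dots,N\}$. Writing $\bar Z_I$ for the average over $I$, define
$$S_J=\bar Z_{(a+2h,a+3h]}-\bar Z_{(a-2h,a-h]}.$$
Then
$$\mathbb ES_J=\sum_{i:\,\tau_i\in5J}\phi_iD_i,\qquad 0\le\phi_i\le1,\qquad\phi_i=1\ \text{ if }\tau_i\in3J.\tag{2.1}$$
Thus $S_J$ sees each jump in $3J$ at full strength while using no observation from $3J$.

Fix $\alpha\in(0,1)$. Given projections $P,Q$, put
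$$m=\operatorname{rank}P\vee\operatorname{rank}Q,\qquad z=\frac{m+\log(2N/(\alpha h))}{h},\qquad\eta=12\nu\sqrt z.\tag{2.2}$$
If $z\le1$, the operation $\mathrm{Step}(J,P,Q)$ returns the projections onto the left and right singular spaces of $PS_JQ$ with singular values greater than $\eta$. If $z>1$, it returns $(0,0)$.

## 3 Low-rank nested projection search algorithm

### 3.1 Method

One step reduces the dimension to at most the total rank of the jumps in $5J$. The noise is smaller in this subspace, so a shorter interval can be examined. That interval contains fewer jumps, which reduces the dimension again. Every proper dyadic subinterval $J'$ of $J$ satisfies $5J'\subset3J$, so each step uses fresh data.

> **Algorithm 1: LR-NPS**
>
> **Require:** $Z_1,\dots,Z_N$, noise level $\nu$, level $\alpha$, integer stride $b\ge1$.
>
> 1. For every admissible $J$, call $\mathrm{Visit}(J,I,I)$.
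> 2. Go through the flagged intervals in increasing order of length. Report an interval if it is disjoint from all those already reported.
>
> **function** $\mathrm{Visit}(J,P,Q)$
>
> 1. Compute $(P',Q')=\mathrm{Step}(J,P,Q)$. If $P'=0$, return.
> 2. Flag $5J$.
> 3. If $|J|\ge2^b$, call $\mathrm{Visit}(J',P',Q')$ for each dyadic $J'\subset J$ of length $2^{-b}|J|$.

The same projections recover the matrices. Choose a time $t$, a window length $w$ and a resolution $\ell$ with
$$1\le\ell\le w,\qquad w/2\le t\le N-w/2.\tag{3.1}$$
Let $h_0$ be the largest power of two not exceeding $w/8$, and put $h_k=2^{-bk}h_0$. Let $L$ be the first index with $h_L\le\ell/16$. The conditions below ensure that $h_L\ge1$. Let $J_k$ be the dyadic interval of length $h_k$ containing $t$. Starting from identity matrices $P_{-1},Q_{-1}$, compute $(P_k,Q_k)=\mathrm{Step}(J_k,P_{k-1},Q_{k-1})$, and set
$$\widehat\Theta_t=P_L\bar Z_{J_L}Q_L+\sum_{k=0}^L\left(P_{k-1}\bar Z_{J_k}Q_{k-1}-P_k\bar Z_{J_k}Q_k\right).\tag{3.2}$$
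Each part of the matrix is averaged over the longest interval on which it appears constant.

**Remark 3.1.** Algorithm 1 needs no knowledge of the ranks, spacings or lifetimes. After forming partial sums, a step with $z\le1$ costs $O(d_1d_2m)=O(d_1d_2h)$ operations, with the usual cost for a singular value decomposition. Each pair of starting and current lengths accounts for at most $N/h$ steps. The total cost is therefore $O(Nd_1d_2\log^2N)$. In the CS model, this is the cost of $O(\log^2N)$ gradient evaluations.

### 3.2 Main results

#### 3.2.1 General case

For a triple satisfying (3.1), let $\mathcal N=\{i:|\tau_i-t|<w/2\}$ and define
$$H(t,w,\ell)=\frac dw+\sum_{i\in\mathcal N}\frac{s_i}{\ell\vee|\tau_i-t|}+\frac{\log(2N/(\alpha\ell))}{\ell}.\tag{3.3}$$

**Assumption B (Local conditions at $(t,w,\ell)$).** Let $0<\gamma\le1$.

(B.1) (Persistence). All eigenvalues of $U_{\mathcal N}^\top U_{\mathcal N}$ and $V_{\mathcal N}^\top V_{\mathcal N}$ lie in $[\gamma,1/\gamma]$.

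(B.2) (Jump size). All diagonal entries of $\Lambda_{\mathcal N}$ are at least $\kappa$, where $(\gamma\kappa)\wedge\nu\ge C_1\nu\sqrt{H(t,w,\ell)}$.

Condition (B.1) prevents the jumps in a window from cancelling each other. It is automatic when the window contains at most one change. It also holds when factors with orthonormal left and right directions are each switched on once, for at least $w$ observations. If the whole matrix is replaced at every change, it generally fails once the window contains two changes.

Let $\Delta_j$ be the distance from $\tau_j$ to the nearest other change-point, with $\Delta_j=\infty$ if there is none.

**Theorem 3.1.** *Suppose Assumption A holds, and take $b=1$ and $C_1$ sufficiently large. With probability at least $1-\alpha$, the following hold simultaneously for all triples satisfying (3.1).*

*(i) Every reported interval contains a change-point.*

*(ii) If Assumption B holds at $(\tau_j,w,\ell)$ and $\ell\le\Delta_j$, then some reported interval of length at most $\ell/3$ contains $\tau_j$ and no other change-point.*

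*(iii) If Assumption B holds at $(t,w,\ell)$ and no change-point is within $\ell/8$ of $t$, then*
$$\|\widehat\Theta_t-\Theta_t\|^2\le C\gamma^{-2}\nu^2H(t,w,\ell).$$

The three terms of $H$ are the costs of learning the span of the jumps, separating the neighbours, and scanning over time. Only the first involves $d$. Part (i) needs no condition on the jumps, so a failure of persistence cannot create false detections.

A larger stride removes condition (B.2), so that the jumps may have arbitrarily small singular values.

**Theorem 3.2.** *Suppose Assumption A holds. Take $b=\lceil\sqrt{\log_2N}\rceil$ and put $A_N=(C/\gamma)^{b+2}$, with $C$ sufficiently large. With probability at least $1-\alpha$, every reported interval contains a change-point, and the following hold at every triple satisfying (3.1), (B.1) and $A_N^2H\le1$.*

*(i) If $t=\tau_j$, $\ell\le\Delta_j$ and $\|D_j\|\ge A_N\nu\sqrt H$, then the conclusion of Theorem 3.1(ii) holds.*

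*(ii) If no change-point is within $\ell/8$ of $t$, then $\|\widehat\Theta_t-\Theta_t\|\le A_N\nu\sqrt H$.*

For fixed $\gamma$, we have $A_N=\exp\{O(\sqrt{\log N})\}=N^{o(1)}$.

#### 3.2.2 Minimal spacing and random directions

For integers $1\le\Delta\le w\le N/16$, let $\mathcal C(\Delta,w,s,\kappa)$ be the class of sequences with the following properties:

- The change-points lie in $[2w,N-2w]$ and are at least $\Delta$ apart.
- Every jump has rank at most $s$ and nonzero singular values at least $\kappa$.
- Condition (B.1) holds with $\gamma=1/9$ in every window of length $w$.

Recall that
$$\rho=\frac dw+\frac{s\log(ew/\Delta)+\log(N/\Delta)}\Delta.$$
Write $\Theta^{(0)},\dots,\Theta^{(K)}$ for the successive values of the sequence.

**Corollary 3.3.** *Suppose Assumption A holds, the sequence belongs to $\mathcal C(\Delta,w,s,\kappa)$, and $C\nu^2\rho\le\kappa^2\le\nu^2$ for a sufficiently large $C$. Take $b=1$ and $\alpha=\Delta/N$. With probability at least $1-\Delta/N$, Algorithm 1 reports exactly $K$ intervals. The $j$-th contains $\tau_j$ and has length at most*
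$$\min\{\Delta/3,\ C\nu^2(s+\log N)/\kappa^2\}.$$
*On the same event, (3.2) with inputs $w$ and $\ell=\Delta$, applied at times computed from these intervals, gives*
$$\max_{0\le j\le K}\|\widehat\Theta^{(j)}-\Theta^{(j)}\|^2\le C\nu^2\rho.$$

If the coefficient matrices have rank at most $r$, truncating the estimates to rank $r$ at most doubles their operator-norm errors. The squared Frobenius errors are then $O(r\nu^2\rho)$.

**Proposition 3.4 (Random directions).** *Let $d_1=d_2=d\ge16s$, and fix $K$ change-points with spacing at least $\Delta$ and jump ranks at most $s$. Suppose the column and row spaces of the jumps are independent and uniformly distributed. With probability at least $1-4Ke^{-d/98}$, condition (B.1) holds with $\gamma=1/9$ in every window of length $w=\lfloor d/(8s)\rfloor\Delta$.*

For this $w$ and $s=1$, we have $\rho\asymp\log(N/\Delta)/\Delta$. The signal condition in Corollary 3.3 becomes
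$$\kappa^2\Delta\gtrsim\nu^2\log(N/\Delta).$$
This is the order of the optimal condition for changes in a *scalar* mean (Verzelen et al., 2023). In the example of Section 1, all jumps fit in one such window, so $\|\Theta_t\|\le9$ and $\nu=O(1)$. Taking $\Delta=\lceil C\log d\rceil$ and $N=16w$ gives the claim made there.

## 4 Minimax lower bounds

In this section, $d_1=d_2=d$. We consider the direct observation, MR and CS models with $N(0,\sigma^2)$ noise entries and standard Gaussian designs, all independent. Let $\mathcal C_0$ consist of the sequences in $\mathcal C(\Delta,w,s,\kappa)$ with $\max_t\|\Theta_t\|\le8\kappa$.

**Theorem 4.1.** *Suppose $sw/\Delta\le d/4$ and $\kappa\le\sigma/8$. In the CS model, suppose also that $\kappa\le\sigma/(8\sqrt d)$. For every procedure and each statement below, there is a sequence in $\mathcal C_0$ for which the statement holds.*

*(i) If $\kappa^2\le c\sigma^2\{d/w+\log(N/\Delta)/\Delta\}$, then with probability at least $1/4$ the procedure misestimates $K$ or misplaces a change-point by more than $\Delta/3$.*

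*(ii) With probability at least $1/4$, it misestimates $K$ or misplaces a change-point by at least $c\min\{\Delta,\sigma^2\log(N/\Delta)/\kappa^2\}$.*

*(iii) If $\kappa^2\ge\sigma^2\rho$, then even when the change-points are given, with probability at least $1/7$,*
$$\max_j\|\widehat\Theta^{(j)}-\Theta^{(j)}\|^2\ge c\sigma^2\rho.$$

Under these conditions, Assumption A holds on $\mathcal C_0$ with $\nu=C\sigma$. Hence $\sigma^2\rho$ is the minimax recovery rate whenever $\kappa^2\ge C\sigma^2\rho$, including both logarithms. For bounded $s$, the detection threshold is
$$\kappa^2\asymp\sigma^2\left\{\frac dw+\frac{\log(N/\Delta)}\Delta\right\}.$$
The interval lengths in Corollary 3.3 are then also optimal if $\log(N/\Delta)\asymp\log N$. The familiar term $d/\Delta$ corresponds to the endpoint $w=\Delta$.

The harmonic sum is also necessary for irregularly placed changes.

**Proposition 4.2.** *Fix any change times $\tau_1<\dots<\tau_K$ and ranks with $\sum_is_i\le d$. For $1\le j<K$, put*
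$$R_j=\sum_{i>j}\frac{s_i}{\tau_i-\tau_j}+\sum_{i\le j}\frac{s_i}{\tau_{j+1}-\tau_i},$$
*and let $\kappa^2\ge\sigma^2R_j$. For every estimator, there is a sequence with these times and ranks such that*
$$\mathbb P\left(\|\widehat\Theta^{(j)}-\Theta^{(j)}\|^2\ge\sigma^2R_j/64\right)\ge1/7.$$
*This sequence satisfies (B.1) with $\gamma=1/9$ in all windows, its jumps have nonzero singular values at least $\kappa$, and $\max_t\|\Theta_t\|\le8\kappa$.*

For $t\in(\tau_j,\tau_{j+1}]$ and $\ell=\tau_{j+1}-\tau_j$, the sum in (3.3) is at most $2R_j$.

## 5 Conclusion

For persistent low-rank jumps, the dimension limits how short the lifetime of a jump can be. The spacing is governed by a harmonic sum over its neighbours. Nested spectral projections attain the resulting rates in nearly linear time.

Several limitations remain. In regression, the noise level $\nu$ grows with the size of the coefficients. The recovery step takes $w$ as an input, although localization does not. We have not determined the detection threshold for growing jump rank, or whether the factor $A_N$ in Theorem 3.2 is necessary.

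## References

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society Series B* **81** 649–672.

Barigozzi, M., Cho, H. and Fryzlewicz, P. (2018). Simultaneous multiple change-point and factor analysis for high-dimensional time series. *Journal of Econometrics* **206** 187–225.

Cho, H., Kley, T. and Li, H. (2024). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Enikeeva, F. and Klopp, O. (2021). Change-point detection in dynamic networks with missing links. arXiv:2106.14470.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *Journal of the American Statistical Association* **119** 1633–1646.

Kovács, S., Bühlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika* **110** 249–256.

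Liu, B., Liu, Y., Liu, Z. and Zhang, L. (preprint). Optimized accelerated algorithms for large-scale dynamic low-rank matrix recovery.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electronic Journal of Statistics* **17** 1240–1315.

Shi, L., Wang, G. and Zou, C. (2024). Low-rank matrix estimation in the presence of change-points. *Journal of Machine Learning Research* **25** 1–71.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *The Annals of Statistics* **51** 1586–1610.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* **27** 554–575.

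Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society Series B* **80** 57–83.

## Appendix A Proofs for Section 3

A *chain* is a nested sequence of dyadic intervals $J_0\supset\dots\supset J_k$, where $J_0$ is admissible and successive lengths have ratio $2^{-b}$. Apply Step along it, starting from identity matrices. Write $m_k,z_k,\eta_k$ for the quantities (2.2) at step $k$.

The ranges of the $P_k$ decrease, so the projections $P_{k-1}-P_k$ have mutually orthogonal ranges. The same holds for the $Q_k$. We repeatedly use the inequality
$$\Big\|\sum_kM_k\Big\|^2\le\sum_k\|M_k\|^2,\tag{A.1}$$
which holds when the $M_k$ have orthogonal column spaces or orthogonal row spaces.

### A.1 Control of the noise

**Lemma A.1.** *There is an event $\Omega$ of probability at least $1-\alpha$ on which every chain with $z_k\le1$ satisfies*
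$$\|P_{k-1}(S_{J_k}-\mathbb ES_{J_k})Q_{k-1}\|\le\eta_k,\qquad\|P_{k-1}(\bar Z_{J_k}-\mathbb E\bar Z_{J_k})Q_{k-1}\|\le\eta_k.$$

*Proof.* Fix a chain and put $h=|J_k|$. The projections $P_{k-1},Q_{k-1}$ depend only on observations outside $5J_k$. Condition on those observations.

Let $W$ be either $S_{J_k}-\mathbb ES_{J_k}$ or $\bar Z_{J_k}-\mathbb E\bar Z_{J_k}$. It is a sum of at most $2h$ independent noise matrices with weights $\pm1/h$. For unit vectors $u,v$, Assumption A gives
$$\mathbb Ee^{\lambda u^\top Wv}\le e^{\lambda^2\nu^2/h},\qquad|\lambda|\le h/\nu.$$
Taking $\lambda=h\sqrt{z_k}/\nu$ yields $\mathbb P(u^\top Wv>6\nu\sqrt{z_k})\le e^{-5hz_k}$.

The unit spheres in the ranges of $P_{k-1}$ and $Q_{k-1}$ have $1/4$-nets of size at most $9^{m_k}$. The norm $\|P_{k-1}WQ_{k-1}\|$ is at most twice the maximum of $u^\top Wv$ over these nets (Vershynin, 2018, Sections 4.2 and 4.4). Each claimed bound therefore fails with probability at most
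$$81^{m_k}e^{-5hz_k}\le\left(\frac{\alpha h}{2N}\right)^5.$$
A chain is determined by its last interval and the length of its first. Hence at most $(N/h)\log_2(2N/h)\le2(N/h)^2$ chains end at length $h$. Summing over both bounds and all dyadic $h\le N$, the failure probability is at most $\alpha^5\sum_h(h/(2N))^3\le\alpha$. ∎

From now on we work on $\Omega$. Put
$$\mathcal A_k=\{i:\tau_i\in3J_k\},\qquad\mathcal B_k=\{i:\tau_i\in5J_k\}.$$
Then $\mathcal A_k\subset\mathcal B_k$, and $\mathcal B_k\subset\mathcal A_{k-1}$ for $k\ge1$. Weyl's inequality, Lemma A.1 and (2.1) give
$$\operatorname{rank}P_k=\operatorname{rank}Q_k\le\sum_{i\in\mathcal B_k}s_i.\tag{A.2}$$
This also holds when $z_k>1$, since both projections are then zero. In particular, every flagged interval contains a change-point.

**Lemma A.2.** *Suppose (3.1) holds and $96\cdot4^bH\le1$. Then the chain in (3.2) is well defined, $\mathcal B_0\subset\mathcal N$, and all $z_k\le1$. Moreover,*
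$$\mathcal E:=\Big(\sum_{k=0}^L\eta_k^2\Big)^{1/2}\le120\cdot2^b\nu\sqrt H.$$

*Proof.* Since $H\ge(\log2)/\ell$, we have $\ell\ge16\cdot2^b$. Also $h_0>w/16\ge\ell/16$. Thus $L\ge1$ and $h_L>2^{-b}\ell/16\ge1$. Every point of $5J_k$ is at distance less than $3h_k\le3w/8$ from $t$. This proves that $J_0$ is admissible and $\mathcal B_0\subset\mathcal N$.

We bound $\sum_kz_k$ in three parts. First, $m_0/h_0\le16d/w$.

Second, if $k<L$ and $i\in\mathcal B_k$, then $h_k>(\ell\vee|\tau_i-t|)/16$. Using (A.2) and summing a geometric series,
$$\sum_{k=1}^L\frac{m_k}{h_k}\le2^b\sum_{i\in\mathcal N}s_i\sum_{k<L:\,i\in\mathcal B_k}\frac1{h_k}\le32\cdot2^b\sum_{i\in\mathcal N}\frac{s_i}{\ell\vee|\tau_i-t|}.$$

Third,
$$\sum_{k=0}^L\frac{\log(2N/(\alpha h_k))}{h_k}\le\frac{2\log(2N/(\alpha h_L))}{h_L}\le32\cdot2^b(b+5)\frac{\log(2N/(\alpha\ell))}\ell.$$

Since $b+5\le3\cdot2^b$, we obtain $\sum_kz_k\le96\cdot4^bH\le1$. Finally, $\mathcal E^2=144\nu^2\sum_kz_k$. ∎

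### A.2 Control of the discarded signal

Define
$$g_k=\|(P_{k-1}-P_k)U_{\mathcal A_k}\Lambda_{\mathcal A_k}\|\vee\|(Q_{k-1}-Q_k)V_{\mathcal A_k}\Lambda_{\mathcal A_k}\|,$$
and put $e_k=(g_0^2+\dots+g_k^2)^{1/2}$, with $e_{-1}=0$. Norms of empty matrices are zero. The sets $\mathcal A_k$ decrease, so (A.1) gives
$$\|(I-P_k)U_{\mathcal A_k}\Lambda_{\mathcal A_k}\|\vee\|(I-Q_k)V_{\mathcal A_k}\Lambda_{\mathcal A_k}\|\le e_k.\tag{A.3}$$

**Lemma A.3.** *Assume (B.1) and the conditions of Lemma A.2.*

*(a) If all diagonal entries of $\Lambda_{\mathcal N}$ are at least $\kappa\ge8\mathcal E/\gamma$, then $e_L^2\le8\mathcal E^2/\gamma$.*

*(b) In all cases, $e_L\le(4/\gamma)^{L+1}\mathcal E$.*

*Proof.* Fix $k$ and abbreviate $U=U_{\mathcal B_k}$, $V=V_{\mathcal B_k}$ and $\Lambda=\Lambda_{\mathcal B_k}$. By (2.1), $\mathbb ES_{J_k}=U\Phi\Lambda V^\top$. Here $\Phi$ is diagonal, has entries in $[0,1]$, and equals the identity on the blocks in $\mathcal A_k$. Set
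$$F=(P_{k-1}-P_k)U\Phi\Lambda.$$
The first matrix in the definition of $g_k$ is a column submatrix of $F$. It suffices to bound $\|F\|$, because the second matrix is handled by transposition.

Thresholding gives $\|(P_{k-1}-P_k)S_{J_k}Q_{k-1}\|\le\eta_k$. By Lemma A.1,
$$\|F(Q_{k-1}V)^\top\|\le2\eta_k.\tag{A.4}$$
Also,
$$\|(I-Q_{k-1})V\Lambda\|\le e_{k-1}.\tag{A.5}$$
This is trivial for $k=0$. For $k\ge1$ it follows from (A.3) and $\mathcal B_k\subset\mathcal A_{k-1}$.

(a) We prove $g_k^2\le8\eta_k^2/\gamma$ by induction. The earlier steps give $e_{k-1}^2\le8\mathcal E^2/\gamma\le\gamma\kappa^2/8$. By (A.5), $\|(I-Q_{k-1})V\|^2\le\gamma/8$. Therefore, for every $x$,
$$\|Q_{k-1}Vx\|^2=\|Vx\|^2-\|(I-Q_{k-1})Vx\|^2\ge\frac\gamma2\|x\|^2.$$
Now (A.4) gives $\|F\|^2\le8\eta_k^2/\gamma$. This completes the induction, and summing over $k$ proves (a).

(b) By (B.1), (A.4) and (A.5),
$$\sqrt\gamma\|F\|\le\|FV^\top\|\le2\eta_k+\|U\|\,\|\Lambda V^\top(I-Q_{k-1})\|\le2\eta_k+\frac{e_{k-1}}{\sqrt\gamma}.$$
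Thus $e_k\le e_{k-1}+g_k\le(2/\gamma)(e_{k-1}+\mathcal E)$, and (b) follows by induction. ∎

### A.3 Localization and recovery

**Lemma A.4.** *Assume (B.1) and the conditions of Lemma A.2.*

*(a) If $t=\tau_j$, $\ell\le\Delta_j$ and $\|D_j\|>2e_L+2\mathcal E$, then the conclusion of Theorem 3.1(ii) holds.*

*(b) If no change-point is within $\ell/8$ of $t$, then $\|\widehat\Theta_t-\Theta_t\|\le3\mathcal E+2e_L/\sqrt\gamma$.*

*Proof.* (a) Here $\mathcal B_L=\{j\}$, so $\mathbb ES_{J_L}=D_j$. By (A.3),
$$\|D_j-P_{L-1}D_jQ_{L-1}\|\le\|(I-P_{L-1})D_j\|+\|D_j(I-Q_{L-1})\|\le2e_L.$$
Consequently,
$$\|P_{L-1}S_{J_L}Q_{L-1}\|\ge\|D_j\|-2e_L-\eta_L>\eta_L.$$
Hence $P_L\ne0$, and all earlier projections are nonzero too. The algorithm thus reaches $J_L$ and flags $5J_L$, which has length at most $5\ell/16$.

By the selection rule, some reported interval of no greater length meets $5J_L$. All its points are at distance less than $10\ell/16<\Delta_j$ from $\tau_j$. It contains a change-point, and $\tau_j$ is the only one it can contain.

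(b) Put $M_k=\bar Z_{J_k}-\Theta_t$. If every average in (3.2) is replaced by $\Theta_t$, the expression telescopes to $\Theta_t$. Hence
$$\widehat\Theta_t-\Theta_t=P_LM_LQ_L+\sum_{k=0}^L(P_{k-1}-P_k)M_kQ_{k-1}+\sum_{k=0}^LP_kM_k(Q_{k-1}-Q_k).$$
The mean is constant on $J_L$, so the first term has norm at most $\eta_L\le\mathcal E$.

For every $k$, we have $\mathbb EM_k=U_{\mathcal A_k}\Lambda_{\mathcal A_k}\Psi_kV_{\mathcal A_k}^\top$, where $\Psi_k$ is diagonal with entries in $[-1,1]$. By Lemma A.1 and (B.1), the $k$-th term of either sum has norm at most $\eta_k+g_k/\sqrt\gamma$. Inequality (A.1) applies to both sums, so each has norm at most $\mathcal E+e_L/\sqrt\gamma$. ∎

### A.4 Proofs of the main results

*Proof of Theorem 3.1.* Part (i) follows from (A.2). Take $C_1=2000$. Condition (B.2) then implies the hypothesis of Lemma A.2, and it gives
$$\mathcal E\le240\nu\sqrt H\le\gamma\kappa/8.$$
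By Lemma A.3(a), $e_L\le\sqrt{8/\gamma}\,\mathcal E$. Thus
$$2e_L+2\mathcal E<8\mathcal E/\gamma\le\kappa,\qquad3\mathcal E+2e_L/\sqrt\gamma\le9\mathcal E/\gamma.$$
Lemma A.4 gives (ii) and (iii). The event $\Omega$ does not depend on $(t,w,\ell)$, so the conclusions hold simultaneously. ∎

*Proof of Theorem 3.2.* Every reported interval contains a change-point by (A.2). For large $C$, the condition $A_N^2H\le1$ implies the hypothesis of Lemma A.2. Since $2^{bL}\le h_0\le N$, we have $L\le b$. By Lemmas A.2 and A.3(b), both $2e_L+2\mathcal E$ and $3\mathcal E+2e_L/\sqrt\gamma$ are at most
$$600\gamma^{-1/2}2^b(4/\gamma)^{b+1}\nu\sqrt H<A_N\nu\sqrt H.$$
Now apply Lemma A.4. ∎

*Proof of Corollary 3.3.* For each integer $k\ge0$, at most two changes satisfy $k\Delta\le|\tau_i-t|<(k+1)\Delta$. Hence $H(t,w,\Delta)\le C\rho$. For $\ell\le\Delta$,
$$H(\tau_j,w,\ell)\le C\rho+\frac{s+\log(2N^2)}\ell.$$
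Assumption B therefore holds at every $\tau_j$ with $\ell=\min\{\Delta,C\nu^2(s+\log N)/\kappa^2\}$. The reported intervals are disjoint, so Theorem 3.1(i) and (ii) give the localization claims.

Let $\widehat\tau_j$ be any point of the $j$-th interval. The signal condition forces $\Delta>12$. The times $\widehat\tau_j\pm\lfloor\Delta/2\rfloor$ then lie in the two segments adjacent to $\tau_j$, at distance greater than $\Delta/8$ from every change. They also lie in $[w,N-w]$. Apply Theorem 3.1(iii) at these times with $\ell=\Delta$. If no interval is reported, use $t=\lfloor N/2\rfloor$. ∎

*Proof of Proposition 3.4.* A window contains at most $\lfloor d/(8s)\rfloor$ consecutive changes. It suffices to treat, for each first index, the longest group of consecutive changes of at most this size. There are $K$ such groups, and each has total rank $n\le d/8$.

Up to rotations within blocks, the matrix $U$ of a group is distributed as
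$$G\operatorname{diag}\{(G_i^\top G_i)^{-1/2}\},$$
where $G=[G_i]$ is a standard Gaussian $d\times n$ matrix. With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ are within $\sqrt n+x$ of $\sqrt d$ (Wainwright, 2019, Theorem 6.1).

Take $x=\sqrt d/7$. The singular values of $G$, and hence of each $G_i$, then lie in $[\sqrt d/2,3\sqrt d/2]$. Those of $U$ lie in $[1/3,3]$. The same argument applies to $V$, and a union bound finishes the proof. ∎

## Appendix B Proofs for Section 4

In all three Gaussian models,
$$\mathrm{KL}(\mathbb P_\Theta\,\|\,\mathbb P_{\Theta'})=\frac1{2\sigma^2}\sum_t\|\Theta_t-\Theta_t'\|_F^2.\tag{B.0}$$
Write $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors.

### B.1 The harmonic term

Let $\chi_t\in\{0,1\}^d$ be a sequence of switches. Fix a time $t_0$, a coordinate $q$, and a nonempty set $S$ of coordinates $p$ with $\chi_{t_0}(p)\ne\chi_{t_0}(q)$. Put
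$$n_p=\#\{t:\chi_t(p)\ne\chi_t(q)\},\qquad R=\sum_{p\in S}\frac1{n_p}.$$

**Lemma B.1.** *Suppose $\sigma^2R\le9\kappa^2$. For every estimator, there is a sequence with the same change-points as $\chi$ such that*
$$\mathbb P\left(\|\widehat\Theta_{t_0}-\Theta_{t_0}\|^2\ge\sigma^2R/32\right)\ge1/7.$$
*It satisfies $\|\Theta_t\|\le8\kappa$. Each jump has rank equal to the number of switched coordinates, and nonzero singular values at least $\kappa$. Condition (B.1) holds with $\gamma=1/9$ in every window in which no coordinate switches twice.*

*Proof.* Let $g_p=\pm\sigma/(6\kappa\sqrt{n_p})$ for $p\in S$, with independent uniform signs, and let $g_p=0$ otherwise. Then $\|g\|\le1/2$ and $g_q=0$. The matrix $M=I+g\mathbf e_q^\top$ has inverse $I-g\mathbf e_q^\top$, so its singular values lie in $[2/3,3/2]$. Define
$$\Theta_t=3\kappa M\operatorname{diag}(\chi_t)M^{-1}=3\kappa\operatorname{diag}(\chi_t)+3\kappa\sum_{p\in S}g_p\{\chi_t(q)-\chi_t(p)\}\mathbf e_p\mathbf e_q^\top.$$
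Conjugation by $M$ preserves rank and changes singular values by a factor in $[4/9,9/4]$. This proves the claims about norms, ranks and jump sizes.

Let $E_i$ contain the coordinate vectors switched at $\tau_i$. Then $U_i=ME_iT_i$, where $T_i$ has singular values in $[2/3,3/2]$. If no coordinate repeats in a window, the singular values of $U_{\mathcal N}$ therefore lie in $[4/9,9/4]\subset[1/3,3]$. The same holds for $V_{\mathcal N}$, using $M^{-\top}$.

By (B.0), flipping one sign gives divergence $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Any guess of that sign is thus wrong with probability at least $1/4$ under the prior.

The $(p,q)$ entry of $\Theta_{t_0}$ is $\pm\sigma/(2\sqrt{n_p})$. Let $S'$ be the set of $p\in S$ for which the estimated entry is zero or has the wrong sign, and put $W=R^{-1}\sum_{p\in S'}1/n_p$. Then $0\le W\le1$ and $\mathbb EW\ge1/4$, so $\mathbb P(W\ge1/8)\ge1/7$. The squared error in column $q$ is at least $\sigma^2RW/4$. The claimed bound holds on average over the signs, and hence for one choice of them. ∎

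*Proof of Proposition 4.2.* Start from zero and switch on $s_i$ new coordinates at $\tau_i$. Choose $q$ among those switched at $\tau_j$, and let $S$ contain all coordinates switched later. Then $R$ is the first sum in $R_j$. Alternatively, choose $q$ among those switched at $\tau_{j+1}$, and let $S$ contain all coordinates switched earlier. Then $R$ is the second sum. Apply Lemma B.1 to the larger one. ∎

### B.2 Proof of Theorem 4.1

We first construct a reference sequence. Let
$$K=\left\lfloor\frac{N-4w}{2\Delta}\right\rfloor,\qquad\tau_i=2w+2\Delta(i-1).$$
Start from zero, switch coordinate $i$ modulo $d$ at $\tau_i$, and take $\Theta_t=3\kappa\operatorname{diag}(\chi_t)$. Switches of the same coordinate are $2\Delta d\ge8w$ apart. Also,
$$K-1\ge N/(4\Delta)\ge\sqrt{N/\Delta}\ge4.$$
Suppose that each of $K-1$ alternatives has divergence at most $\frac18\log(N/\Delta)$ from the reference. By Fano's inequality, every test among them has maximal error probability at least
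$$1-\frac{\frac18\log(N/\Delta)+\log2}{\log(K-1)}\ge\frac14.\tag{$*$}$$

*Part (ii).* Put
$$\delta=\Delta\wedge\left\lfloor\frac{\sigma^2\log(N/\Delta)}{36\kappa^2}\right\rfloor.$$
The quantity inside the floor exceeds one because $\kappa\le\sigma/8$. In alternative $i$, delay $\tau_i$ by $\delta$. These sequences belong to $\mathcal C_0$, and their divergences from the reference equal $9\kappa^2\delta/(2\sigma^2)\le\frac18\log(N/\Delta)$. An estimate with the correct $K$ and all errors below $\delta/2$ identifies $i$. Hence ($*$) proves (ii).

*Part (i).* Take $c=1/72$. If $\kappa^2\le\sigma^2\log(N/\Delta)/(36\Delta)$, the preceding construction has $\delta=\Delta$ and proves the claim. Otherwise, $\theta=\kappa^2/\sigma^2$ satisfies $w\theta\le d/36\le d/8$.

Compare the zero sequence with the mixture in which $\Theta_t=\kappa uv^\top$ on $(2w,3w]$ and $\Theta_t=0$ elsewhere. Here $u,v$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. All these sequences belong to $\mathcal C_0$. For an independent copy $(u',v')$, put $A=\langle u,u'\rangle$ and $B=\langle v,v'\rangle$.

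Standard normal variables $\xi,\xi'$ with correlation $\varrho$ satisfy
$$\mathbb Ee^{\beta\xi\xi'}=\{1-2\beta\varrho-\beta^2(1-\varrho^2)\}^{-1/2}\le e^{\beta\varrho+3\beta^2},\qquad|\beta|\le1/8.$$
Under the zero sequence, the expected product of two one-observation likelihood ratios has this form. The parameters are $(\beta,\varrho)=(\theta A,B)$ in MR and $(\beta,\varrho)=(\theta,AB)$ in CS. For direct observation, the expected product is $e^{\theta AB}$.

The bounds on $\kappa$ give $3w\theta^2\le d/16$ in MR and $3w\theta^2\le1/16$ in CS. In all three models, the second moment of the mixture likelihood ratio is therefore at most
$$e^{1/16}\,\mathbb E\exp\{w\theta AB+dA^2/16\}\le e^{1/16}\,\mathbb Ee^{dA^2/8}\le e^{1/16}(3/4)^{-1/2}<2.$$
Here we used $\mathbb Ee^{xB}\le e^{x^2/(2d)}$ and $\mathbb Ee^{ydA^2}\le(1-2y)^{-1/2}$ for $0\le y<1/2$. The total variation distance is consequently at most $1/2$. Every procedure thus misestimates $K\in\{0,2\}$ with probability at least $1/4$ for one of these sequences.

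*Part (iii).* It suffices to obtain each of the three terms of $\rho$ separately.

For the term $d/w$, switch on one coordinate $q$ during $(2w,3w]$, and keep all others off. Apply Lemma B.1 with $S=\{p:p\ne q\}$, for which $R=(d-1)/w$.

For the harmonic term, put $k=\lfloor w/\Delta\rfloor$. Switch on $s$ new coordinates at each of the times $2w,2w+\Delta,\dots,2w+k\Delta$. This uses at most $d/2$ coordinates. Choose $q$ in the first group, and let $S$ be the union of the later groups. Then
$$R=\frac s\Delta\sum_{i=1}^k\frac1i\asymp\frac{s\log(ew/\Delta)}\Delta.$$
In both constructions $R\le\rho$, so Lemma B.1 applies, and the resulting sequences lie in $\mathcal C_0$.

For the last term, return to the reference sequence and put $\beta^2=\sigma^2\log(N/\Delta)/(8\Delta)\le\kappa^2$. Let $q$ and $p$ be the coordinates switched at $\tau_i$ and $\tau_{i+1}$. In alternative $i$, add $\beta\mathbf e_p\mathbf e_q^\top$ on $(\tau_i,\tau_{i+1}]$. The two affected jumps become
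$$(\pm3\kappa\mathbf e_q+\beta\mathbf e_p)\mathbf e_q^\top\qquad\text{and}\qquad\mathbf e_p(\pm3\kappa\mathbf e_p-\beta\mathbf e_q)^\top.$$
Both have rank one and norm at least $3\kappa$. In any window, each Gram matrix in (B.1) differs from the identity in at most one symmetric pair of entries, of size at most $1/3$. The alternatives therefore lie in $\mathcal C_0$.

They all have the same change-points, and their divergences from the reference equal $\frac18\log(N/\Delta)$. Any two are at distance $\beta$ in the maximal operator norm over segments. By ($*$), the error is at least $\beta/2$ with probability at least $1/4$ for one of them. ∎
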